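\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\newcommand{\kf}[1]{\|#1\|_{(k)}}
\newcommand{\tn}[1]{\|#1\|_{(n)}}

\begin{document}
\title{The $\sqrt n$ Limit of Majorization in Isospectral Steering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how accurately majorization can describe the reachable set of the differential Lyapunov equation when the gain is symmetric, traceless, and has prescribed eigenvalues. Sabbagh and Georgiou gave an exact condition for isotropic initial covariances, and left open the gap between necessary and sufficient conditions in general. We show that, in large dimension $n$, the smallest worst-case gap for conditions of majorization type is a factor $\sqrt n$ in the time horizon, up to powers of $\log n$. The lower bound lets the condition depend arbitrarily on the two covariances, and already holds when the initial one is a rank-one perturbation of the identity of size $O(1/\log^2n)$. The upper bound holds for all covariances of equal determinant, for a condition that is defined variationally.
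\end{abstract}

\section{Introduction}

We consider a covariance that obeys
\begin{equation}\label{eq:lyap}
\dot\Sigma_t=A_t\Sigma_t+\Sigma_tA_t,
\end{equation}
where $A_t=U_tDU_t^\top$, the diagonal matrix $D$ is fixed, and $U_t\in O(n)$ is the control. This problem of \emph{isospectral steering} was introduced by Sabbagh and Georgiou \cite{SG}, following the observation in \cite{SEAG} that shear-minimizing gains have constant eigenvalues. They bounded the growth of $k$-dimensional volumes by the sum of the $k$ largest eigenvalues of $D$, and so obtained a majorization condition that is necessary for reachability. It is also sufficient when $\Sigma_0$ is a multiple of the identity. For other initial states they gave a separate sufficient condition and asked about the gap between the two.

Their conditions involve only the eigenvalues of the end-points, so they cannot see the cost of turning an ellipsoid. The natural remedy is to keep the majorization and to replace the majorized vector by one that accounts for eigenvectors. In the present paper we determine how far this remedy can go. For traceless $D$ and large $n$, every choice of vector leaves a worst-case gap of at least $c\sqrt n/\log^2n$ between the time that is necessary and the time that is sufficient. The best choice leaves a gap of at most $\sqrt n$ times a power of $\log n$.

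The obstruction is a conflict between the two ends of the spectrum. We construct a steering task that can be carried out with little expansion, or with little compression, but where insisting on the first raises the second by almost $\sqrt n$. It rests on a sharp threshold. A contractive gradient flow that shrinks no vector by more than a factor of about $e^{-\tau}$ can still turn a vector by a right angle, but the integral of the norm of its gain must then be $e^{\pi^2/\tau}$, up to powers of $\tau$.

That symmetric factors generate rotations goes back to Ballantine \cite{Bal}. Abdelgalil and Georgiou \cite{AG} relate this to gradient flows and to the conditioning of the factors. Our construction combines the characteristic function of a contraction \cite{NF} with the mechanism behind the logarithmic sensitivity of the Cholesky factor \cite{EM}. Approximate least elements for majorization have been studied in resource allocation \cite{GM}. We know of no earlier bound of this kind for covariance steering.

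Section~\ref{sec:problem} formulates the problem and Section~\ref{sec:results} states the results. Section~\ref{sec:background} develops the tools, and Section~\ref{sec:example} constructs the example. Sections~\ref{sec:loops} and~\ref{sec:upper} prove the upper bound. Section~\ref{sec:conclusion} lists open questions.

\subsection*{Notation}
Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are in decreasing order. We write $s_k(M)$ for the sum of the $k$ largest eigenvalues of a Hermitian matrix, or entries of a vector, and
\[
\kf M=\sum_{j\le k}\sigma_j(M),\qquad p_k(X)=\sum_{j\le k}\log\sigma_j(X)=\log\|\wedge^kX\|.
\]
Thus $\|\cdot\|=\|\cdot\|_{(1)}$ is the spectral norm and $\tn\cdot$ the trace norm. In these norms, vectors are read as diagonal matrices. The letters $c,C$ denote positive absolute constants, and $n$ is always sufficiently large. We write $x\lesssim y$ if $x\le C(\log n)^Cy$. A \emph{protocol} is a bounded measurable gain $A_t$ that is symmetric and traceless, but not necessarily isospectral. Its \emph{transition matrix} is the terminal value of the solution of $\dot X_t=A_tX_t$, $X_0=I$.

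\section{The Problem of the best majorization test}\label{sec:problem}

Let $\mathcal R(\Sigma_0,D,T)$ be the set reachable at time $T$ by isospectral steering. As in \cite{SG}, we take $\tr D=0$, and positive definite end-points $\Sigma_0,\Sigma_1$ of equal determinant.

A \emph{majorization test} is any family $\gamma_1,\dots,\gamma_{n-1}$ of real functions of $(\Sigma_0,\Sigma_1)$. It has \emph{loss} $\Gamma\ge1$ if, for all $\Sigma_0,\Sigma_1,D$ and $T>0$,
\begin{align*}
\Sigma_1\in\mathcal R(\Sigma_0,D,T)\ &\Longrightarrow\ \gamma_k\le Ts_k(D)\ \text{ for all }k,\\
\Sigma_1\in\mathcal R(\Sigma_0,D,T)\ &\Longleftarrow\ \Gamma\gamma_k\le Ts_k(D)\ \text{ for all }k.
\end{align*}

\begin{problem}
Determine the infimum $\Gamma_n$ of the loss over all majorization tests in dimension $n$.
\end{problem}

\begin{remark}
The necessary conditions of \cite[Theorem 9, Corollary 22]{SG} have this form, and \cite[Theorem 10]{SG} is a test of loss $1$ for isotropic $\Sigma_0$. For general end-points, a test that uses only their eigenvalues has no finite loss, because it cannot distinguish $\Sigma_0$ from its rotations.
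\end{remark}

Since $\mathcal R(\Sigma_0,D,T)=\mathcal R(\Sigma_0,TD,1)$, we may take $T=1$. Call $D$ \emph{feasible} if $\Sigma_1\in\mathcal R(\Sigma_0,D,1)$. Feasible spectra exist, because a unique traceless symmetric $A_{\rm OT}$ satisfies $e^{A_{\rm OT}}\Sigma_0e^{A_{\rm OT}}=\Sigma_1$ \cite[Remark 3]{SG}. Put
\begin{equation}\label{eq:ell}
\ell_k=\inf\{s_k(D): D\text{ is feasible}\}.
\end{equation}
Every test with a finite loss has $\gamma_k\le\ell_k$, so \eqref{eq:ell} is the best test. As an infimum of concave sequences, $\ell_k$ is concave in $k$, and $\ell_0=\ell_n=0$.

The next lemma lets us work with general protocols at the price of a factor $2$.

\begin{lemma}\label{lem:relax}
If a protocol on $[0,1]$ steers $\Sigma_0$ to $\Sigma_1$, and $s_k(A_t)\le s_k(D)$ for all $k,t$, then $2D$ is feasible.
\end{lemma}
\begin{proof}
We may assume $D\ne0$, so that $s_k(D)>0$ for $0<k<n$. Replace $A_t$ by its averages over a fine partition. The inequalities persist by convexity, and the end-point is as close to $\Sigma_1$ as we wish. A small constant gain $A_{\rm OT}$ on $[1,2]$, which also satisfies the inequalities, removes the error. By the Hardy--Littlewood--P\'olya and Birkhoff theorems, each constant piece is a convex combination of commuting matrices with the spectrum of $D$. Applying these in succession, as in \cite[Theorem 10]{SG}, gives $\Sigma_1\in\mathcal R(\Sigma_0,D,2)$.
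\end{proof}

\section{Limits of Majorization Conditions}\label{sec:results}

\begin{theorem}\label{thm:main}
For all sufficiently large $n$,
\[
\frac{c\sqrt n}{\log^2n}\ \le\ \Gamma_n\ \le\ \sqrt n\,(\log n)^C .
\]
If $D$ is restricted to spectra that are symmetric about zero, the test \eqref{eq:ell} has loss at most $(\log n)^C$.
\end{theorem}

The lower bound comes from a nearly isotropic example.

\begin{theorem}\label{thm:example}
For all sufficiently large $n$ there are a unit vector $\mathbf u$, a number $0<\eta\le C/\log^2n$, and covariances $\Sigma_0=I+\eta\mathbf u\mathbf u^\top$ and $\Sigma_1$ of equal determinant, such that:
\begin{itemize}
\item[i)] some feasible $D$ has $\lambda_1(D)\le1/\sqrt n$;
\item[ii)] some feasible $D$ has $|\lambda_n(D)|\le C/\log n$;
\item[iii)] every protocol that steers $\Sigma_0$ to $\Sigma_1$ satisfies
\[
\int\lambda_1(A_t)\,dt\ge\frac c{\log^2n}\qquad\text{or}\qquad\int|\lambda_n(A_t)|\,dt\ge\frac{c\sqrt n}{\log^3n}.
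\]
\end{itemize}
\end{theorem}

To deduce the lower bound, suppose that some test has loss $\Gamma$. By concavity there is a traceless $D$ with $s_k(D)=\Gamma\ell_k$ for all $k$. It passes the sufficient condition, and so it is feasible. By i) and ii), it has $\lambda_1=\Gamma\ell_1\le\Gamma/\sqrt n$ and $|\lambda_n|=\Gamma\ell_{n-1}\le C\Gamma/\log n$. Either alternative in iii) now gives $\Gamma\ge c\sqrt n/\log^2n$.

\section{Background and Technical Lemmas}\label{sec:background}

\subsection{Elementary inequalities}

We use the standard inequalities of Weyl, Horn, Mirsky, Fan--Hoffman and Gelfand--Naimark \cite{Bh}, together with four facts.
\begin{itemize}
\item[(F1)] If $s_k$ is concave with $s_0=s_n=0$, then $s_k/k$ is non-increasing and $s_k/(n-k)$ is non-decreasing. Hence $s_j\le2s_k$ for $j\le k\le n/2$. Let $\mathbf y$ have zero sum and let $k\le n/2$. Then $s_k(-\mathbf y)=s_{n-k}(\mathbf y)$ and $\kf{\mathbf y}\le2s_k(\mathbf y)+2s_k(-\mathbf y)$. If $s_k(\mathbf y)\le v$, then fewer than $k$ entries exceed $v/k$, and their sum is at most $2v$.
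\item[(F2)] We have $p_k(XY)\le p_k(X)+p_k(Y)$. The transition matrix of $\dot X_t=M_tX_t$ satisfies $p_k(X)\le\int s_k(\frac12(M_t+M_t^*))\,dt$, by the compound-matrix argument of \cite[Section 5]{SG}.
\item[(F3)] If $\kf M\le v\le\theta k$, then fewer than $k$, and at most $v/\theta$, singular values of $M$ exceed $\theta$.
\item[(F4)] Taking the strictly upper triangular part of a matrix increases $\kf\cdot$ by a factor of at most $C\log n$ \cite{KP}.
\end{itemize}

\subsection{Contractive flows}

A \emph{contractive flow} is a solution of $\dot X_t=-N_tX_t$, $X_0=I$, with $N_t\succeq0$ bounded and measurable on $[0,T]$. Write $X=X_T$, $\xi(t)=\int_0^t\|N_s\|ds$ and $L=\xi(T)$. On $L^2([0,T];\mathbb C^n)$ define the Volterra operators
\[
(V(z)f)(t)=N_t^{1/2}\int_0^te^{-z(\xi(t)-\xi(s))}N_s^{1/2}f(s)\,ds,\qquad z\in\mathbb C .
\]
They have spectrum $\{0\}$, so the Cayley transform $B(z)=(I-V(z))(I+V(z))^{-1}$ and its inverse are entire in $z$. Put $V=V(0)$, $B=B(0)$ and $(F\mathbf x)(t)=N_t^{1/2}X_t\mathbf x$.

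\begin{lemma}[Cayley transform]\label{lem:cayley}
We have
\begin{equation}\label{eq:XB}
I-X=2F^*(I+B^*)^{-1}F,\qquad I-X^\top X=2F^*F.
\end{equation}
For $\re z\ge0$ and $k\le n$, we have $\|B(z)\|\le1$ and $p_k(B(z)^{-1})\le p_k(X^{-1})$. For real $x>0$,
\begin{equation}\label{eq:Bx}
\|B(x)-B\|\le Lx,\qquad\|B(x)-I\|\le\frac2x,\qquad\kf{B'(x)}\le\frac{p_k(X^{-1})}x.
\end{equation}
\end{lemma}
\begin{proof}
Let $(G\mathbf x)(t)=N_t^{1/2}\mathbf x$. Then $V+V^*=GG^*$, and integrating the flow gives $G=(I+V)F$ and $I-X=G^*F$. Since $I+V=2(I+B)^{-1}$, the first identity follows. The second comes from differentiating $\|X_t\mathbf x\|^2$. Moreover,
\[
I-BB^*=2(I+V)^{-1}(V+V^*)(I+V^*)^{-1}=2FF^*,
\]
so $B$ and $X$ have the same singular values other than $1$.

Schur's test with weight $\|N_t\|^{1/2}$ gives $\|V(x)\|\le1/x$, so $B(x)\to I$ as $x\to\infty$. Also $B(z)=e^{-z\xi}Be^{z\xi}$, where $\xi$ acts by multiplication, so $B(x+iy)$ is unitarily equivalent to $B(x)$. Hence $B(z)$ and $\wedge^kB(z)^{-1}$ are bounded on the right half-plane, and the maximum principle gives the two stated bounds there.

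The first two inequalities in \eqref{eq:Bx} follow from $B'(x)=[B(x),\xi-L/2]$ and $B(x)-I=-V(x)(I+B(x))$. For the third, expand
\begin{equation}\label{eq:Phi}
\Phi(\zeta)=B\Big(x\frac{1+\zeta}{1-\zeta}\Big)=\sum_{j\ge0}\Phi_j\zeta^j,\qquad\Phi_0=B(x),\quad\Phi_1=2xB'(x).
\end{equation}
This function is contractive in the unit disc. By the operator Schwarz lemma \cite{FF}, $\Phi_1=(I-\Phi_0\Phi_0^*)^{1/2}M(I-\Phi_0^*\Phi_0)^{1/2}$ for some contraction $M$. Horn's inequality and $1-\sigma^2\le2\log(1/\sigma)$ then give $\kf{\Phi_1}\le2p_k(\Phi_0^{-1})$.
\end{proof}

\subsection{Nearly lossless rotation}

The next two lemmas give the same exponent $\pi^2/\tau$. This agreement is what produces the exponent $1/2$ in the lower bound.

\begin{lemma}[Cost of rotation]\label{lem:cost}
Let $0<\tau\le1/10$. If a contractive flow has $\sigma_n(X)\ge e^{-\tau}$ and $\|X-I\|\ge1/2$, then $L\ge c\tau^2e^{\pi^2/\tau}$.
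\end{lemma}
\begin{proof}
Fix $x>0$ and take $\Phi$ from \eqref{eq:Phi}. By Lemma~\ref{lem:cayley}, $e^{-2\tau}I\preceq\Phi^*\Phi\preceq I$, and therefore $\|\Phi-e^{-\tau}(\Phi^*)^{-1}\|\le\tau$. The second term is anti-analytic, so Parseval's identity gives
\[
\sum_{j\ge1}\|\Phi_jf\|^2\le\tau^2\|f\|^2\quad\text{for all }f.
\]
On the circle $\zeta=re^{i\theta}$, $r<1$, we have
\[
\frac1{2\pi}\int_0^{2\pi}\Big(\Phi^*\Phi-\frac{1+e^{-2\tau}}2I\Big)e^{-i\theta}d\theta=\sum_{j\ge0}r^{2j+1}\Phi_j^*\Phi_{j+1}.
\]
The skew-Hermitian part of the left side has norm at most $\frac\tau{2\pi}\int|\sin\theta|\,d\theta=2\tau/\pi$. By Cauchy--Schwarz, the terms with $j\ge1$ sum to an operator of norm at most $\tau^2$. Let $r\to1$. We find that $\|B'(x)\|\le\tau/(2x)$, and that the skew-Hermitian part of $B(x)^*B'(x)$ has norm at most $(\tau/\pi+\tau^2/2)/x$.

Write the polar decomposition $B(x)=U(x)P(x)$. That skew-Hermitian part equals $P(U^*U')P+\frac12[P,P']$. Differentiating $P^2=B(x)^*B(x)$ gives $\|P'\|\le e^\tau\|B'(x)\|$, while $\|P-I\|\le\tau$. It follows that
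\begin{equation}\label{eq:speed}
\|U'(x)\|\le\frac{\tau(1+C\tau)}{\pi x}.
\end{equation}

By \eqref{eq:XB}, $\frac12\le2\tau\|(I+B)^{-1}\|$, so some unit vector $f$ has $\|Bf+f\|\le5\tau$. Set $x_0=\tau/L$ and $x_1=1/\tau$. Then $x_0<x_1$, because $L\ge\|X-I\|$. By \eqref{eq:Bx},
\[
\|U(x_0)f+f\|\le7\tau,\qquad\|U(x_1)f-f\|\le3\tau.
\]
The curve $U(x)f$, $x_0\le x\le x_1$, lies on the unit sphere and thus has length at least $\pi(1-5\tau)$. Comparing with \eqref{eq:speed} gives $\log(L/\tau^2)\ge\pi^2/\tau-C$.
\end{proof}

\begin{lemma}[A rotating flow]\label{lem:build}
Let $0<\tau\le1/10$, $\epsilon=\tau^2$ and $m=\lceil12\tau^{-1}e^{\pi^2/\tau}\log(10/\epsilon)\rceil$. There are a contractive flow on $\mathbb R^{2m}$, with $\tr N_t$ constant, and a unit vector $\mathbf u$, such that
\[
\sigma_{2m}(X)\ge e^{-\tau-2\epsilon},\qquad X\mathbf u\perp\mathbf u,\qquad\|X\mathbf u\|^2\ge1-3\epsilon .
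\]
\end{lemma}
\begin{proof}
We work in $\mathbb C^m=\mathbb R^{2m}$, where Hermitian matrices act as real symmetric ones.

\emph{A triangular matrix.} The function
\[
b(\zeta)=e^{-\tau/2}w^{i\tau/\pi},\qquad w=\frac{1-\zeta}{1+\zeta},
\]
is analytic in the unit disc and satisfies $e^{-\tau}<|b|<1$. Let $B_0$ be the $m\times m$ lower triangular Toeplitz matrix of its Taylor coefficients. Its inverse is the corresponding matrix for $1/b$, so its singular values lie in $[e^{-\tau},1]$.

Choose $\zeta_0$ so that $w$ has modulus $\rho=e^{-\pi^2/\tau}$ and argument $-\pi/2+\tau/3$. Then $b(\zeta_0)=-e^{-\epsilon/(3\pi)}$. Also
\[
|\zeta_0|^2=1-\frac{4\re w}{|1+w|^2}\le e^{-\rho\tau/6},\qquad\text{so}\qquad|\zeta_0|^m\le\frac\epsilon{10}.
\]
The sequence $(\bar\zeta_0^{\,j})_{j\ge0}$ is an eigenvector of the adjoint of the infinite Toeplitz matrix, with eigenvalue $b(\zeta_0)$. Its tail after $m$ terms has relative norm $|\zeta_0|^m$. Its normalized truncation $\mathbf x$ therefore satisfies $\|B_0^*\mathbf x+\mathbf x\|\le\epsilon/4$.

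\emph{From the matrix to a flow.} In this proof let $B=(1-\epsilon)B_0$, with constant diagonal $\beta\in(0,1)$, and put
\[
\Delta=(I-BB^*)^{1/2},\qquad W=(1+\beta)(I+B)^{-1},\qquad G=(1+\beta)^{-1/2}W\Delta .
\]
Then $W$ is unit lower triangular and $GG^*=W+W^*-(1+\beta)I$. The rows $\mathbf g_j^*$ of $G$ thus satisfy $\|\mathbf g_j\|^2=1-\beta$, and $\mathbf g_j^*\mathbf g_l=W_{jl}$ for $j>l$. Each $I-\mathbf g_j\mathbf g_j^*$ is a positive definite contraction of determinant $\beta$. Hence
\[
Y=(I-\mathbf g_m\mathbf g_m^*)\cdots(I-\mathbf g_1\mathbf g_1^*)
\]
is the end-point of a contractive flow with constant trace.

Follow a vector $\mathbf y_0$ through this product: $\mathbf y_j=\mathbf y_{j-1}-v_j\mathbf g_j$, with $v_j=\mathbf g_j^*\mathbf y_{j-1}$. The recursion reads $W\mathbf v=G\mathbf y_0$, so $\mathbf v=(1+\beta)^{-1/2}\Delta\mathbf y_0$. Since $\mathbf y_m=\mathbf y_0-G^*\mathbf v$ and $\|\mathbf y_j\|^2=\|\mathbf y_{j-1}\|^2-(1+\beta)|v_j|^2$, we obtain
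\[
I-Y=\Delta(I+B^*)^{-1}\Delta,\qquad Y^*Y=I-\Delta^2=BB^* .
\]
In particular, all singular values of $Y$ are at least $e^{-\tau-2\epsilon}$.

\emph{The rotated vector.} Let $\mathbf y=\Delta^{-1}\mathbf x$. We have $\|(I+B^*)\mathbf x-\epsilon\mathbf x\|\le\epsilon/4$ and $\|(I+B^*)^{-1}\|\le1/\epsilon$. Therefore
\[
\re\langle(I-Y)\mathbf y,\mathbf y\rangle=\re\langle(I+B^*)^{-1}\mathbf x,\mathbf x\rangle\ge\frac3{4\epsilon}>\frac1{\epsilon(2-\epsilon)}\ge\|\mathbf y\|^2 .
\]
This shows both that $\re\langle Y\mathbf y,\mathbf y\rangle<0$ and that $2\|\mathbf y\|^2\ge3/(4\epsilon)$. The latter gives $\|Y\mathbf y\|^2=\|\mathbf y\|^2-1\ge(1-3\epsilon)\|\mathbf y\|^2$. Put $\mathbf u=\mathbf y/\|\mathbf y\|$, and stop the flow when $\re\langle X_t\mathbf u,\mathbf u\rangle=0$. Lengths only decrease along the flow, so both lower bounds hold at that time.
\end{proof}

\section{Proof of Theorem~\ref{thm:example}}\label{sec:example}

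\begin{proof}
Define $\tau$ by $e^{\pi^2/\tau}=\sqrt n/\log n$, so that $\tau$ is of order $1/\log n$. Put $\epsilon=\tau^2$ and $\eta=20\epsilon$. The dimension $2m$ in Lemma~\ref{lem:build} is $O(\sqrt n\log\log n)$. Extend its gain $N_t$ by zero to $\mathbb R^n$ and rescale time to $[0,1]$. Then
\[
a:=\frac{\tr N_t}n=-\frac{\log\det X}n\le\frac{3m\tau}n\le\frac1{2\sqrt n}.
\]
Set
\[
\Sigma_0=I+\eta\mathbf u\mathbf u^\top,\qquad\Sigma_1=e^{2a}X\Sigma_0X^\top .
\]
The determinants agree, and $\Sigma_1\succeq e^{-2\tau-4\epsilon}I$.

The protocol $aI-N_t$ steers $\Sigma_0$ to $\Sigma_1$ and has $s_k\le ka$. By Lemma~\ref{lem:relax}, the matrix $2a\diag(1,\dots,1,1-n)$ is feasible, which proves i). The constant gain satisfies $(1+\eta)e^{2A_{\rm OT}}\succeq\Sigma_1$. Hence $\lambda_n(A_{\rm OT})\ge-\tau-12\epsilon$, which proves ii).

For iii), take any protocol from $\Sigma_0$ to $\Sigma_1$ with $\delta=\int\lambda_1(A_t)dt\le\epsilon$. The contractive flow with $\tilde N_t=\lambda_1(A_t)I-A_t$ ends at a matrix $\tilde X$ with
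\[
\tilde X\Sigma_0\tilde X^\top=e^{-2\delta}\Sigma_1\succeq e^{-2\epsilon}X\Sigma_0X^\top .
\]
As above, this gives $\sigma_n(\tilde X)\ge e^{-\tau-13\epsilon}$. Now evaluate the same inequality on $\mathbf v=X\mathbf u/\|X\mathbf u\|$, using $\|\tilde X\|\le1$ and $\Sigma_0\succeq(1+\eta)\mathbf u\mathbf u^\top$:
\[
1+\eta\langle\mathbf v,\tilde X\mathbf u\rangle^2\ge e^{-2\epsilon}(1+\eta)(1-3\epsilon)\ge1+\eta-10\epsilon=1+\eta/2 .
\]
Since $\mathbf v\perp\mathbf u$, we conclude that $\|\tilde X-I\|\ge1/\sqrt2$. Lemma~\ref{lem:cost} applies with $\tau+13\tau^2$ in place of $\tau$. As $1/(\tau+13\tau^2)\ge1/\tau-13$, it yields
\[
\delta+\int|\lambda_n(A_t)|\,dt=\int\|\tilde N_t\|\,dt\ge c\tau^2e^{\pi^2/\tau}\ge\frac{c\sqrt n}{\log^3n}.
\]
This proves iii).
\end{proof}

\section{Time-reversal and closed paths}\label{sec:loops}

We turn to the upper bound. Suppose that one protocol has small $s_k$ and another has small $s_{n-k}$. Following the first, and then the second in reverse as in \cite[Proposition 21]{SG}, gives a closed path with little expansion. We show in this section that its transition matrix also has little compression.

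The first step is that a transition matrix with moderate singular values is nearly Hermitian, apart from a term of low rank.

\begin{lemma}\label{lem:split}
There is $1\le\Lambda_0\lesssim1$ with the following property. Let a protocol have transition matrix $X$, let $k\le n/2$, and suppose
\[
\int s_k(A_t)\,dt\le u\le g,\qquad p_k(X^{-1})\le g,\qquad\frac1n\le\theta\le\frac12,\qquad\Lambda_0g\le\theta k .
\]
Then $X=I+S+K+R$, where $S$ is Hermitian, $\|S\|,\|K\|\le\theta$, and
\[
\kf S\le\Lambda_0g,\qquad\kf K\le\Lambda_0(u+\theta g),\qquad\rank R\le\Lambda_0g/\theta .
\]
\end{lemma}
\begin{proof}
The case $u=0$ is trivial. Put $a_t=s_k(A_t)/k$, and split $A_t-a_tI=P_t-N_t$ into positive and negative parts. Then $\alpha=\int a_t\,dt\le u/k\le1$, and $\int\tr P_t\,dt\le2u$ by (F1). Let $Y$ be the end-point of the contractive flow of $N_t$, and put $E=e^{-\alpha}X-Y$.

\emph{The error $E$.} For $\omega>0$, the generator
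\[
\begin{pmatrix}-N_t&\omega P_t\\0&P_t-N_t\end{pmatrix}\quad\text{has transition matrix}\quad\begin{pmatrix}Y&\omega E\\0&e^{-\alpha}X\end{pmatrix}.
\]
Its symmetric part is dominated by a positive semidefinite matrix of trace at most $(1+\omega/2)\tr P_t$. By (F2), $(\omega\sigma_j(E))^j\le e^{(2+\omega)u}$. Taking $\omega=j/u$ gives $\sigma_j(E)\le e^3u/j$ for $j\ge u$. Hence $E=E_1+E_2$, with $\rank E_1\le u$ and $\tn{E_2}\lesssim u$.

\emph{The singular values of $Y$.} Put $\beta=g/k+\alpha\le2$, and let $\phi(\sigma)$ be $\log\sigma$ clipped to $[-\beta,0]$. Then $\phi(\sigma)-\log\sigma\le(-\log\sigma-\beta)_+$, with equality for $\sigma\le1$. Summed over the singular values of $e^{-\alpha}X$, the right side is at most $2g$, by (F1). On passing to $Y$, the sum of $\phi$ changes by at most $2\rank E_1+e^2\tn{E_2}$, by interlacing and Mirsky's inequality. The sum of the logarithms changes by $\int\tr P_t\,dt$. Thus $\sum_j(-\log\sigma_j(Y)-\beta)_+\lesssim g$, and so $p_k(Y^{-1})\lesssim g$.

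\emph{The form of $Y$.} Apply Lemma~\ref{lem:cayley} to this flow, which has $L\le\int\tr N_t\,dt\le2n$. Take $x_0=\theta/(4n)$ and $x_1=4/\theta$. By \eqref{eq:Bx}, $B-I$ is within $\theta$ in norm of $B(x_0)-B(x_1)$, and
\[
\kf{B(x_0)-B(x_1)}\le p_k(Y^{-1})\log(x_1/x_0)\lesssim g .
\]
If $\Lambda_0$ is large enough, (F3) shows that $B-I$ is an operator of norm at most $2\theta$ plus one of rank $\lesssim g/\theta$. Consequently $2(I+B^*)^{-1}=I+E_3+E_4$, with $\|E_3\|\le2\theta$ and $\rank E_4\lesssim g/\theta$. By \eqref{eq:XB}, $\kf{F^*F}\le p_k(Y^{-1})$ and $X=I+S+K+R$, where
\[
S=(e^\alpha-1)I-e^\alpha F^*F,\qquad K=e^\alpha(E_2-F^*E_3F),\qquad R=e^\alpha(E_1-F^*E_4F).
\]
These have the required bounds on $\kf\cdot$ and on the rank. Finally, move into $R$ the parts of $S$ and $K$ with singular values above $\theta$. By (F3), this adds $\lesssim g/\theta$ to the rank.
\end{proof}

The second step uses the spectrum. It is a quantitative relative of Keldysh's theorem on weak perturbations of self-adjoint operators \cite{GK}.

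\begin{lemma}\label{lem:det}
Let all eigenvalues of $Z=I+S+K+R$ have modulus $1$. Suppose that $S$ is Hermitian, $\|S\|,\|K\|\le\log^{-3}n$, $\rank R=r\le k\le n/2$, and $p_k(Z)\le k/8$. Then
\[
p_k(Z^{-1})\lesssim p_k(Z)+\kf K+r/n .
\]
\end{lemma}
\begin{proof}
\emph{Removing $K$.} Take a unitary basis in which $Z$ is upper triangular. For any $M$, let $\mathcal T(M)$ be the upper triangular matrix with imaginary diagonal for which $M-\mathcal T(M)$ is Hermitian. By (F4), $\mathcal T$ has norm at most $C\log n$ in every $\|\cdot\|_{(j)}$. Hence the map
\[
W\mapsto-\mathcal T\big(K+(S+K)(e^W-I)+(e^W-I-W)\big)
\]
preserves the ball $\|W\|\le\log^{-3/2}n$, and has a fixed point $W$ by Brouwer's theorem. The fixed-point equation gives $\kf W\le C\log n\,\kf K+\frac12\kf W$. It also says that $\tilde S=(I+S+K)e^W$ is Hermitian, and its spectrum lies in $[\frac12,\frac32]$.

The matrix $\tilde Z=Ze^W$ is triangular with unimodular diagonal, and $\rank(\tilde Z-\tilde S)=r$. By (F2), $|p_k(\tilde Z^{\pm1})-p_k(Z^{\pm1})|\le\kf W$. Put $v=p_k(\tilde Z)\le k/4$. It suffices to show that $p_k(\tilde Z^{-1})\lesssim v+r/n$. If $v=0$ then $\tilde Z$ is unitary, so assume $v>0$.

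\emph{A determinant estimate.} Put $\epsilon=4v/k\le1$ and $y_j=\log\sigma_j(\tilde Z)$, so that $\sum y_j=0$. The function
\[
\psi(y)=\log\max\Big\{\frac12,\ \frac{|1+\epsilon-e^{\min(y,1)}|}\epsilon\Big\}
\]
has total variation at most $C\log(2/\epsilon)$. The matrix $M=((1+\epsilon)I-\tilde Z)/\epsilon$ has $|\det M|\ge1$. Its $r$ largest singular values contribute at most $r\log(3/\epsilon)+2v$ to $\log|\det M|$. The others satisfy $\sigma_{j+r}(M)\le\sigma_j((1+\epsilon)I-\tilde S)/\epsilon$. The counting functions of the singular values of $\tilde S$ and $\tilde Z$ differ by at most $r$. Together these facts give
\[
0\le\sum_j\Big(\psi(y_j)+\frac{y_j}\epsilon\Big)+2v+Cr\log\frac2\epsilon .
\]
For $y\le\epsilon/4$ we have $\psi(y)\le\log(1-y/\epsilon)$. The summand is then non-positive, and it is at most $y/(2\epsilon)$ if $y\le-3\epsilon$. For $y>\epsilon/4=v/k$ the summand is at most $3y/\epsilon$, and such $y_j$ sum to at most $2v$ by (F1). Therefore
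\[
p_k(\tilde Z^{-1})\le3k\epsilon+\sum_{y_j\le-3\epsilon}|y_j|\le28v+Cr\epsilon\log\frac2\epsilon .
\]
Since $\epsilon\log(2/\epsilon)\lesssim\epsilon+1/n$ and $r\epsilon\le4v$, the claim follows.
\end{proof}

\begin{proposition}\label{prop:loop}
There is $\Lambda_1\lesssim1$ with the following property. If a protocol with transition matrix $Z$ returns a covariance to itself, $k\le n/2$, and $u=\int s_k(A_t)dt\le k/\Lambda_1$, then $p_k(Z^{-1})\lesssim u$.
\end{proposition}
\begin{proof}
The matrix $Z$ is similar to an orthogonal one, so its eigenvalues have modulus $1$. For $k\le j\le n/2$ put
\[
u_j=\int s_j(A_t)\,dt\le j/\Lambda_1,\qquad g_j=\max\{u_j,\,p_j(Z^{-1})\}.
\]
If $1/n\le\theta\le\log^{-3}n$ and $\Lambda_0g_j\le\theta j$, then Lemmas~\ref{lem:split} and~\ref{lem:det} give
\[
p_j(Z^{-1})\le\Lambda\big(u_j+\theta g_j+g_j/(\theta n)\big),
\]
where $1\le\Lambda\lesssim1$ does not depend on $\theta$. Fix $\theta=\min\{\log^{-3}n,1/(4\Lambda)\}$, so that $\theta^2n\ge1$. Then
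\begin{equation}\label{eq:boot}
\Lambda_0g_j\le\theta j\quad\Longrightarrow\quad g_j\le2\Lambda u_j .
\end{equation}
Set $\Lambda_1=8\Lambda\Lambda_0/\theta$. We prove $g_j\le2\Lambda u_j$ by downward induction. For $j=\lfloor n/2\rfloor$ it holds because $p_j(Z^{-1})=p_{n-j}(Z)\le2p_j(Z)\le2u_j$. If it holds for $j+1$, then (F1) gives
\[
g_j\le2g_{j+1}\le4\Lambda(j+1)/\Lambda_1\le\theta j/\Lambda_0,
\]
and \eqref{eq:boot} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:upper}

\subsection{Logarithmic coordinates}

Write $\Sigma_i=e^{2H_i}$. For $Q\in O(n)$ define
\[
e_k(Q)=\kf{Q-I}+\kf{H_1-QH_0Q^\top},\qquad d_k=d_k(H_0,H_1)=\min_Qe_k(Q).
\]
The cost $e_k$ is subadditive under composition of successive moves, and $d_k$ is a metric on symmetric matrices. Let $\boldsymbol\delta$ be the vector with entries $\lambda_j(H_1)-\lambda_j(H_0)$. Mirsky's inequality gives $\kf{\boldsymbol\delta}\le d_k$. A matrix $Q$ that aligns the ordered eigenbases satisfies
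\begin{equation}\label{eq:align}
e_k(Q)\le2k+\kf{\boldsymbol\delta}\quad\text{for all }k.
\end{equation}

\begin{lemma}\label{lem:log}
For every $Q$ there is a protocol on $[0,1]$ from $\Sigma_0$ to $\Sigma_1$ with $\kf{A_t}\lesssim e_k(Q)$ for all $k,t$. Conversely, if $\Sigma_1=e^Y\Sigma_0e^Y$ with $Y$ symmetric, then $d_k\lesssim\kf Y$.
\end{lemma}
\begin{proof}
Work in an eigenbasis of $H=\frac12\log\Sigma_t$, with $x_{ij}=\lambda_i(H)-\lambda_j(H)$. Equation \eqref{eq:lyap} takes the equivalent forms
\[
A_{ij}=\frac{\tanh x_{ij}}{x_{ij}}\dot H_{ij},\qquad\dot H_{ij}=x_{ij}\tanh(x_{ij})A_{ij}+\frac{2x_{ij}}{\sinh2x_{ij}}A_{ij}.
\]
The functions $\tanh x/x$, $2x/\sinh2x$ and $1-\tanh|x|$ equal $1$ at zero and are positive definite, the last by P\'olya's criterion \cite[Chapter 5]{Bh2}. Entrywise multiplication by each is thus an average of conjugations by $e^{isH}$, and contracts $\kf\cdot$. Since $\tanh x_{ij}=\operatorname{sgn}(j-i)\tanh|x_{ij}|$, multiplication by $\tanh x_{ij}$ has norm at most $C\log n$, by (F4).

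For the first claim we may assume $\det Q=1$. Otherwise $\|Q-I\|=2$, and composing $Q$ with a reflection that commutes with $H_0$ at most doubles $e_k$. Write $Q=e^\Omega$, with $\Omega$ skew-symmetric and $\kf\Omega\le\frac\pi2\kf{Q-I}$ for all $k$. Follow $e^{t\Omega}H_0e^{-t\Omega}$, for which $A_{ij}=-\tanh(x_{ij})\Omega_{ij}$, and then the straight segment to $H_1$. Both gains are traceless and obey the bound. Run them at double speed.

For the converse, take $A=Y$. The second formula reads $\dot H=[\Omega_t,H]+S_t$, with $\Omega_t$ skew-symmetric, $\kf{\Omega_t}\lesssim\kf Y$ and $\kf{S_t}\le\kf Y$. If $\dot Q_t=\Omega_tQ_t$ and $Q_0=I$, then $Q_t^\top HQ_t$ has derivative $Q_t^\top S_tQ_t$. Hence $e_k(Q_1)\lesssim\kf Y$.
\end{proof}

From now on we assume $\Sigma_0\ne\Sigma_1$, as the other case is trivial. Then $\ell_k>0$ for $0<k<n$, because $\|D\|\le ns_k(D)$.

\begin{proposition}\label{prop:two}
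For $k\le n/2$ we have $d_k\lesssim\ell_k+\ell_{n-k}$.
\end{proposition}
\begin{proof}
Put $u=\ell_k+\ell_{n-k}$, and let $\Lambda$ be a sufficiently large power of $\log n$. By the Gelfand--Naimark inequality and (F2), $\boldsymbol\delta$ is majorized by every feasible spectrum. Hence $\kf{\boldsymbol\delta}\le2u$. If $u\ge k/\Lambda$, the claim follows from \eqref{eq:align}.

Suppose that $u<k/\Lambda$. Take feasible $D,D'$ with $s_k(D)\le2\ell_k$ and $s_k(-D')\le2\ell_{n-k}$, and let $X,X'$ be the corresponding transition matrices. The closed path described in Section~\ref{sec:loops} has transition matrix $Z=X'^{-1}X$ and $\int s_k(A_t)dt\le2u$. Proposition~\ref{prop:loop} gives
\[
p_k(X^{-1})\le p_k(Z^{-1})+p_k(X'^{-1})\lesssim u .
\]
In the polar decomposition $X=Oe^Y$ we thus have $\kf Y\lesssim u$, by (F1). Apply Lemma~\ref{lem:split} with $\theta=1/2$ to $X$, and (F3) to $Y$. They show that
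\[
O-I=(X-I)-O(e^Y-I)=M+R,\qquad\kf M\lesssim u,\quad\rank R\lesssim u .
\]
Since $\|O-I\|\le2$, we get $\kf{O-I}\le2\rank R+\kf M\lesssim u$. Now $\Sigma_1=O(e^Y\Sigma_0e^Y)O^\top$, and Lemma~\ref{lem:log} completes the proof.
\end{proof}

\subsection{One rotation for all norms}

The minimizer of $e_k$ depends on $k$, whereas we need a single protocol.

\begin{proposition}\label{prop:all}
For any symmetric $H_0,H_1$ there is one $Q\in O(n)$ with $e_k(Q)\lesssim d_k$ for all $k\le n$.
\end{proposition}
\begin{proof}
We treat two special cases and then combine them.

\emph{(a) If $d_1\le1/4$, some $Q$ has $e_k(Q)\le6d_k$ for all $k$.} We use a smoothing familiar from work on almost commuting matrices \cite{Ha}. Let $\phi$ be the standard Gaussian density, and put
\[
\mathcal DM=H_1M-MH_0,\qquad\mathcal EM=\int e^{itH_1}Me^{-itH_0}\phi(t)\,dt .
\]
The map $\mathcal E$ contracts $\kf\cdot$ and commutes with $\mathcal D$. Since $\int|t|\phi=\int|\phi'|\le1$, we also have $\kf{\mathcal EM-M}\le\kf{\mathcal DM}$ and $\kf{\mathcal D\mathcal EM}\le\kf M$. Write the real matrix $J=\mathcal EI$ as $\mathcal E(I-Q_k)+\mathcal EQ_k$, where $Q_k$ attains $d_k$. This gives $\kf{J-I}\le2d_k$ and $\kf{\mathcal DJ}\le d_k$ for every $k$. In particular $\sigma_n(J)\ge1/2$.

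Among matrices with $\sigma_n\ge1/2$, the unitary polar factor is $2$-Lipschitz in each $\kf\cdot$ \cite[Theorem VII.5.1]{Bh}. Let $Q$ be the polar factor of $J$. Comparing $J$ with $I$ gives $\kf{Q-I}\le4d_k$. Comparing $J$ with $e^{itH_1}Je^{-itH_0}$ as $t\to0$ gives $\kf{\mathcal DQ}\le2d_k$.

\emph{(b) With $\kappa=\tn{H_1-H_0}$, some $Q$ has $e_n(Q)\lesssim\kappa$ and $e_k(Q)\le\kf{\boldsymbol\delta}+4k$ for all $k$.} Expand $H_1-H_0$ in its eigenvectors in the resolvent identity. This gives
\[
\tn{(zI-H_1)^{-1}-(zI-H_0)^{-1}}\le\int\frac{d\nu(t)}{|z-t|^2},
\]
where $\nu$ is a positive measure of mass $\kappa$ on the eigenvalues of $H_0$ and $H_1$. For $x$ in a lattice $\mathbb Z+\vartheta$, let $E^i_x$ be the spectral projection of $H_i$ for $[x,x+1)$. Put $\hat H_i=\sum_xxE_x^i$ and $\check H_i=H_i-\hat H_i$. Cauchy's formula on the boundaries of the rectangles $[x,x+1]\times[-1,1]$ yields
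\[
\sum_x\tn{E_x^1-E_x^0}+\tn{\check H_1-\check H_0}\le C\int\frac{d\nu(t)}{\operatorname{dist}(t,\mathbb Z+\vartheta)}.
\]
For at least half of the shifts $\vartheta\in[0,1)$, all these distances are at least $1/(8n)$. Averaging over such shifts, we find one for which the right side is $\lesssim\kappa$.

Then $\tn{\hat H_1-\hat H_0}\lesssim\kappa$. By Mirsky's inequality, the integers $\hat\delta_j=\lambda_j(\hat H_1)-\lambda_j(\hat H_0)$ satisfy $\sum|\hat\delta_j|\lesssim\kappa$. Partition the indices into classes: each $j$ with $\hat\delta_j\ne0$ is a class by itself, and the others are grouped by the value of $\lambda_j(\hat H_0)$. Fix ordered orthonormal eigenbases of $H_0,H_1$, and let $\Pi^i_c$ project onto the eigenvectors of $H_i$ in class $c$. The matrix $J=\sum_c\Pi^1_c\Pi_c^0$ satisfies
\[
\tn{J-I}\le\sum_c\tn{\Pi_c^1-\Pi_c^0}\le\sum_x\tn{E_x^1-E_x^0}+4\sum_j|\hat\delta_j|\lesssim\kappa .
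\]
Choose an orthogonal polar factor $Q$ of $J$ block by block, so that $Q\Pi_c^0Q^\top=\Pi_c^1$. By the Fan--Hoffman inequality, $\tn{Q-I}\le2\tn{J-I}$. The matrix $\hat H_1-Q\hat H_0Q^\top$ has eigenvalues $\hat\delta_j$, and $|\hat\delta_j-\delta_j|\le1$. The matrix $\check H_1-Q\check H_0Q^\top$ has norm at most $1$ and trace norm $\lesssim\kappa$. Both claims follow.

\emph{(c) The general case.} If $d_k>k/8$ for all $k$, use \eqref{eq:align}. Otherwise let $m$ be the least index with $d_m\le m/8$. Then
\begin{equation}\label{eq:crit}
\min(k,d_m)\le8d_k\quad\text{for all }k.
\end{equation}
Let $Q_m$ attain $d_m$, and put $S=H_1-Q_mH_0Q_m^\top$. Split $S$ and $Q_m$ spectrally at level $1/8$. By (F3), this gives $S=S_a+S_b$ and $Q_m=Q_aQ_b$, with $Q_a,Q_b$ orthogonal and
\[
\|S_a\|,\ \|Q_a-I\|\le1/8,\qquad\tn{S_b}+\tn{Q_b-I}\le d_m .
\]
Put $H'=Q_bH_0Q_b^\top$ and $H''=H'+Q_a^\top S_bQ_a$, so that $H_1=Q_aH''Q_a^\top+S_a$. We make three moves.
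\begin{itemize}
\item[-] From $H_0$ to $H'$, the matrix $Q_b$ costs at most $\min(2k,d_m)$.
\item[-] From $H'$ to $H''$, the matrix from (b) costs $\lesssim d_m$. It also costs at most $d_k+5k$, since the eigenvalues of $H''$ are within $1/8$ of those of $H_1$.
\item[-] From $H''$ to $H_1$, we have $d_k(H'',H_1)\le\min(k/4,\,d_k+d_m)$, so (a) applies.
\end{itemize}
Each move costs $\lesssim d_k+\min(k,d_m)$ for all $k$ at once. By \eqref{eq:crit}, their composition is the required $Q$.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound was derived in Section~\ref{sec:results}. By Lemma~\ref{lem:log} and Propositions~\ref{prop:two} and~\ref{prop:all}, one protocol on $[0,1]$ steers $\Sigma_0$ to $\Sigma_1$ with $\kf{A_t}\lesssim\ell_k+\ell_{n-k}$ for all $k\le n/2$. This norm bounds both $s_k(A_t)$ and $s_{n-k}(A_t)$, so
\begin{equation}\label{eq:sym}
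s_k(A_t)\lesssim\ell_k+\ell_{n-k}\quad\text{for all }k,t.
\end{equation}
A spectrum that is symmetric about zero has $s_k(D)=s_{n-k}(D)$. Thus \eqref{eq:sym} and Lemma~\ref{lem:relax} prove the last assertion of the theorem.

For general $D$, by Lemma~\ref{lem:relax} it suffices to find a protocol with $s_j(A_t)\lesssim\sqrt n\,\ell_j$ for all $j,t$. If $\ell_{n-k}\le\sqrt n\,\ell_k$ for every $k$, then \eqref{eq:sym} provides one.

Otherwise $\ell_{n-k}>\sqrt n\,\ell_k$ for some $k$. Time-reversal exchanges $\ell_j$ with $\ell_{n-j}$, so we may assume $k\le n/2$. Then (F1) forces $k<\sqrt n$. Choose a feasible $D$ with $s_k(D)\le2\ell_k$. For $j\le k$, (F1) gives
\[
s_j(D)\le4\ell_k\le4k\ell_j/j\le4\sqrt n\,\ell_j .
\]
For $k\le j<n$, it gives
\[
\frac{\ell_j}j\ge\frac{\ell_{n-1}}n\ge\frac{\ell_{n-k}}{kn}>\frac{\ell_k}{k\sqrt n},\qquad\text{and so}\qquad s_j(D)\le\frac{2j}k\,\ell_k\le2\sqrt n\,\ell_j .
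\]
An isospectral protocol for this $D$ has the required bounds.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For traceless spectra in large dimension, the best majorization test for isospectral steering has worst-case loss $\sqrt n$, up to logarithmic factors. The exact description in \cite{SG} at an isotropic state is unstable in high dimension, since a rank-one perturbation of size $O(1/\log^2n)$ already produces this loss. The cause is asymmetry of the spectrum: for spectra symmetric about zero the loss is at most polylogarithmic. The example also bears on the inverse problem of \cite[Remark 8]{SG}. For its end-points, no protocol is within a factor $c\sqrt n/\log^2n$ of optimal for both of the convex costs $\int\lambda_1(A_t)dt$ and $\int|\lambda_n(A_t)|dt$.

Several questions remain. Our estimates are asymptotic. They determine neither the power of $\log n$ nor the value of $\Gamma_n$ in small dimension. The test \eqref{eq:ell} is defined by an optimization, and we have not given a closed form or an algorithm for it. Finally, we do not know whether spectra symmetric about zero admit a test whose loss is bounded independently of $n$.

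\begin{thebibliography}{99}
\bibitem{SG} R.~Sabbagh and T.~T. Georgiou. Isospectral steering. arXiv:2604.23895, 2026.
\bibitem{SEAG} R.~Sabbagh, A.~Eldesoukey, M.~Abdelgalil, and T.~T. Georgiou. On the isospectral nature of minimum-shear covariance control. arXiv:2604.07608, 2026.
\bibitem{Bal} C.~S. Ballantine. Products of positive definite matrices. III. \emph{J. Algebra}, 10, 1968.
\bibitem{AG} M.~Abdelgalil and T.~T. Georgiou. The factorization of matrices into products of positive definite factors. arXiv:2507.12560, 2025.
\bibitem{NF} B.~Sz.-Nagy and C.~Foias. \emph{Harmonic Analysis of Operators on Hilbert Space}. North-Holland, 1970.
\bibitem{EM} A.~Edelman and W.~F. Mascarenhas. On Parlett's matrix norm inequality for the Cholesky decomposition. \emph{Numer. Linear Algebra Appl.}, 2, 1995.
\bibitem{GM} A.~Goel and A.~Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. \emph{Algorithmica}, 44, 2006.
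\bibitem{Bh} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{KP} S.~Kwapie\'n and A.~Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.}, 34, 1970.
\bibitem{FF} C.~Foias and A.~E. Frazho. \emph{The Commutant Lifting Approach to Interpolation Problems}. Birkh\"auser, 1990.
\bibitem{GK} I.~C. Gohberg and M.~G. Krein. \emph{Introduction to the Theory of Linear Nonselfadjoint Operators}. American Mathematical Society, 1969.
\bibitem{Bh2} R.~Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.
\bibitem{Ha} M.~B. Hastings. Making almost commuting matrices commute. \emph{Comm. Math. Phys.}, 291, 2009.
\end{thebibliography}

\end{document}
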